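# Asymptotically Exact Specification Testing in Nonparametric Instrumental Quantile Regression without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breunig (2020) tests a nonseparable instrumental variable model with a sieve statistic built from $m$ moment conditions. His normal limit requires point identification, a tangential cone condition, a restriction on ill-posedness, and $m=o(n^{1/2})$. We obtain the same limit for the same statistic without the cone condition, for any degree of ill-posedness, and for $m=o(n^{2/3})$. This range is sharp, and deleting the diagonal of the statistic extends it to $m\log m=o(n)$. Identification can also be dropped if the estimated quantile curves do not cross and the estimator carries a small penalty with a random centre. The test is then asymptotically exact, uniformly over identified, weakly identified and unidentified models, and its power function is explicit.

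*Keywords:* Nonparametric quantile regression, instrumental variable, specification test, partial identification, many moments, U-process.

## 1 Introduction

A specification test should be usable before one knows how informative the instruments are. This matters especially in nonseparable models, where the structural function solves a nonlinear ill-posed equation and uniqueness of the solution is hard to verify.

Let $Y$ be a scalar outcome, $Z$ a vector of possibly endogenous regressors and $W$ a vector of instruments. Suppose that $Y=\varphi(Z,V)$, where $\varphi$ is strictly increasing in $V$ and $V\sim\mathcal U(0,1)$ is independent of $W$. Then the curves $\varphi_q=\varphi(\cdot,q)$ do not cross, and
$$\mathbb P(Y\le\varphi_q(Z)\mid W)=q,\qquad 0<q<1.\tag{1.1}$$

Breunig (2020) estimates $\varphi_q$ from $l$ implied moment conditions and tests (1.1) with a quadratic form $S_n$ in $m$ of them. His Theorem 2.3 states that $3\sqrt{5/m}\,(S_n-m/6)$ is asymptotically standard normal. It assumes identification, a tangential cone condition, $l=o(\sqrt m)$ and $m=o(\sqrt n)$. It also needs the estimator to converge in a strong norm at a rate polynomial in $m$. In his severely ill-posed example, $m$ therefore grows only like a power of $\log n$.

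Inference under partial identification is studied by Santos (2012), Hong (2017) and Chernozhukov, Newey and Santos (2023), who use bootstrap critical values. Breunig and Chen (2024) construct adaptive tests in identified mean regressions. The closest recent work is Ai, Chen and Wu (2027). For a single quantile, they give an adaptive test that controls size uniformly under partial identification and attains their minimax lower bound up to logarithms. Size control is an upper bound on the rejection probability. Tests that minimize their own statistic can be conservative without identification; see Antoine and Lavergne (2026) for linear models and Proposition 3.1(iii) below. We know of no earlier result that gives a standard normal limit and the exact asymptotic power for a test of (1.1) without identification.

We improve Breunig's theorem in three steps.

1. For his statistic and estimator, we remove the cone condition and every condition on ill-posedness. We allow any $l\le m$ and the sharp range $m=o(n^{2/3})$. A jackknife version allows $m\log m=o(n)$ (Theorem 2.2).
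2. With a modified estimator we also remove identification, and the limit holds uniformly over distributions (Theorem 2.3).
3. We derive the power function, again uniformly (Theorem 2.4). Over Hölder classes, the resulting detection rate has the exponent of the lower bound of Ai, Chen and Wu (2027).

The proofs use two tools. The first is a maximal inequality for weighted degenerate U-processes, which lets mere consistency replace a rate of convergence. It combines truncated chaining as in Ossiander (1987) with the chaining of quadratic forms in Krahmer, Mendelson and Rauhut (2014).

The second is a randomly centred penalty. Penalized sieve minimum distance estimation is due to Chen and Pouzo (2012), and Chen (2021) uses a penalty to select a point of an identified set. That random linear perturbations isolate and stabilize minimizers is an idea of Mulmuley, Vazirani and Vazirani (1987) and Kalai and Vempala (2005). Deleting the diagonal is standard with many instruments (Chao et al., 2014).

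Section 2 presents the test and its limit theory. Section 3 shows that the dimension conditions are sharp, and Section 4 concludes. Proofs are in the appendix.

## 2 The test statistic and its asymptotic properties

### 2.1 Definition of the test statistic

We observe $n$ independent copies of $(Y,Z,W)$, with $Z$ in a compact set $\mathcal Z\subset\mathbb R^{d_z}$. Let $\mathcal B\subset C(\mathcal Z)$ and write $\mathcal T\psi(w)=\mathbb P(Y\le\psi(Z)\mid W=w)$. A *path* is a measurable map $q\mapsto\phi_q$ from $(0,1)$ to $\mathcal B$. It is *non-crossing* if $\phi_q\le\phi_{q'}$ whenever $q\le q'$. We test
$$H_0:\ \text{some non-crossing path }\varphi\text{ satisfies }\mathcal T\varphi_q=q\text{ for all }q\in(0,1).$$
Non-crossing is part of the nonseparable model, and Breunig's variance calculation also uses it.

Fix a probability measure $\mu$ on $(0,1)$ and put
$$c_\mu=\int q(1-q)\,d\mu(q),\qquad \sigma_\mu^2=2\iint\big(\min(q,q')-qq'\big)^2d\mu(q)\,d\mu(q').$$
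Lebesgue measure gives $c_\mu=1/6$ and $\sigma_\mu^2=1/45$. A point mass gives a test at one quantile.

Let $l=l_n\le m=m_n$, and let $f_1,\dots,f_m$ be functions of $W$, which may depend on $n$. For $r\in\{l,m\}$, let $P_r$ be the orthogonal projection onto the column space of $(f_j(W_i))_{i\le n,j\le r}$. Let $P_r^\circ$ be $P_r$ with its diagonal set to zero. With $e_q(\phi)=(\mathbb 1\{Y_i\le\phi_q(Z_i)\}-q)_{i\le n}$, we use either of the criteria
$$Q_r(\phi)=\int e_q(\phi)^\top P_r\,e_q(\phi)\,d\mu-rc_\mu\quad\text{(full version)},$$
$$Q_r(\phi)=\int e_q(\phi)^\top P_r^\circ\,e_q(\phi)\,d\mu\quad\text{(jackknife version)}.$$

To define the penalty, fix a probability measure $\nu$ with support $\mathcal Z$ and an orthonormal basis $(v_j)$ of $H=L^2(\nu\otimes\mu)$. Let $\Gamma=\sum_jj^{-1}\eta_jv_j$, where the $\eta_j$ are independent, uniform on $[-1,1]$, and independent of the data.

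Let $\Theta_n$ be a nonempty set of paths with values in a set $\mathcal B_n\subset\mathcal B$, which need not be finite dimensional. The estimator $\hat\varphi\in\Theta_n$ minimizes
$$Q_l(\phi)+\lambda_n\|\phi-\Gamma\|_H^2\tag{2.1}$$
up to an error of at most one, where $\lambda_n\ge0$. The test rejects for large values of
$$T_n=\frac{Q_m(\hat\varphi)}{\sigma_\mu\sqrt m}.$$

Take the full version, Lebesgue measure, $\lambda_n=0$, and all paths in a sieve space. Then Breunig's estimator minimizes (2.1), and $T_n=3\sqrt{5/m}\,(S_n-m/6)$.

### 2.2 Assumptions and notation

Write $f_{\underline m}=(f_1,\dots,f_m)^\top$ and $\|g\|_W^2=\mathbb Eg(W)^2$. Let $N(\epsilon,\cdot)$ denote covering numbers in the supremum norm, and let $C_0$ be a constant.

**Assumption 1.** The matrix $G=\mathbb E[f_{\underline m}(W)f_{\underline m}(W)^\top]$ is nonsingular, and $\sup_wf_{\underline m}(w)^\top G^{-1}f_{\underline m}(w)\le C_0m$.

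**Assumption 2.** (i) $\mathcal B$ is compact in $C(\mathcal Z)$, and for some $\gamma\in(0,1)$ we have $\log N(\epsilon,\mathcal B)\le C_0\epsilon^{-\gamma}$ for all $\epsilon\in(0,1]$. (ii) $Y$ has a conditional density given $(Z,W)$ that is bounded by $C_0$.

Assumption 2(i) holds for closed subsets of a Hölder ball of order $\alpha>d_z$ on a cube. Breunig's primitive conditions (his Example 2.2 and Assumption 4) require $\alpha>2d_z$. Assumption 2(ii) gives $\|\mathcal T\psi-\mathcal T\psi'\|_\infty\le C_0\|\psi-\psi'\|_\infty$.

The number of moments satisfies
$$m\to\infty,\qquad m=o(n^{2/3})\ \text{(full version)},\qquad m\log m=o(n)\ \text{(jackknife version)}.\tag{2.2}$$

Let $F_l$ be the orthogonal projection in $L_W^2$ onto the span of $f_1,\dots,f_l$, and let $\mathcal G_n=\{\mathcal T\psi-q:\psi\in\mathcal B_n,\ 0<q<1\}$. Our conditions involve two approximation errors,
$$a_n=\inf_{\phi\in\Theta_n}\int\|\mathcal T\phi_q-q\|_W^2\,d\mu,\qquad b_n=\sup_{g\in\mathcal G_n}\|g-F_lg\|_W^2,$$
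and an effective dimension,
$$d_n=1+\bigg(\mathbb E\sup_{g\in\mathcal G_n}\frac{|\sum_i\zeta_ig(W_i)|+|\sum_i\zeta_iF_lg(W_i)|}{\sqrt n\,\|g\|_W+m^{1/4}}\bigg)^2.$$
Here the $\zeta_i$ are independent standard normal variables, independent of the data. Thus $d_n$ is a localized complexity in the spirit of Bartlett, Bousquet and Mendelson (2005). None of the three quantities involves inverting or differentiating $\mathcal T$.

**Proposition 2.1.** *Let Assumptions 1 and 2 and condition (2.2) hold.*

*(i) If $\mathcal B_n$ lies in a linear space of dimension $k_n$ and $k_n\log n\le\sqrt m$, then $d_n=O(k_n\log n)$.*

*(ii) Suppose $\log N(\epsilon,\mathcal T\mathcal B_n)\le C\epsilon^{-1/s}$ for some $s>1/2$, as is always true for $s=1/\gamma$. If $n^{1/(2s+1)}\le\sqrt m$, then $d_n=O(n^{1/(2s+1)})$.*

*(iii) Let the distribution and $(f_j)$ be fixed, and let $\mathcal B_n$ and $l_n$ be nondecreasing. Suppose $m_{n'}\le C(n'/n)^\vartheta m_n$ for some $\vartheta<1$ and all $n'\ge n$. If $l_n+nb_n=o(\sqrt{m_n})$, then $d_n=o(\sqrt{m_n})$.*

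*The bounds in (i) and (ii) are uniform over distributions that satisfy the hypotheses with common constants.*

### 2.3 Asymptotic distribution under the null hypothesis

Our first theorem covers the unpenalized estimator.

**Theorem 2.2.** *Fix a distribution satisfying $H_0$, and let Assumptions 1 and 2 and condition (2.2) hold. Suppose that, for $\mu$-almost every $q$, $\varphi_q$ is the only solution of $\mathcal T\psi=q$ in $\mathcal B$. If*
$$na_n+nb_n+d_n+\lambda_n=o(\sqrt m),\tag{2.3}$$
*then $T_n\overset d\to\mathcal N(0,1)$. Any $l\le m$ is allowed.*

**Remark 2.1 (Relation to Breunig's Theorem 2.3).** His Assumptions 1, 2(i) and 4 give our Assumptions 1 and 2 and uniqueness, provided that his Sobolev index $p$ exceeds one, so that $\mathcal B$ is closed. His condition $n\omega_n=o(\sqrt m)$ gives $l+nb_n=o(\sqrt m)$. Together with his cone condition, applied to the sieve approximation of $\varphi$, it also gives $na_n=o(\sqrt m)$. For nested sieves and dimensions that grow as in Proposition 2.1(iii), his theorem is therefore a special case of Theorem 2.2. His condition on the sieve measure of ill-posedness is not needed. $\square$

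Now drop uniqueness. For every non-crossing solution of (1.1), the residuals at $q$ and $q'$ have conditional covariance $\min(q,q')-qq'$. All such solutions therefore lead to the same limit. The difficulty is that the estimator may choose among them using the very noise that drives $T_n$. We prevent this with a penalty that dominates the noise in $Q_l$ but is negligible relative to $\sqrt m$.

**Assumption 3.** The paths in $\Theta_n$ are non-crossing. $\mathcal P$ is a class of distributions satisfying Assumptions 1 and 2 with common constants. Condition (2.2) holds and, uniformly over $\mathcal P$,
$$nb_n=o(\sqrt m),\qquad l+d_n\sqrt m=o(\lambda_n^2),\qquad\lambda_n^2=o(m).\tag{2.4}$$

A suitable $\lambda_n$ exists exactly when $l=o(m)$ and $\sup_{\mathcal P}d_n=o(\sqrt m)$.

**Theorem 2.3.** *Let Assumption 3 hold and let $\sup_{\mathcal P}na_n=o(\sqrt m)$. Then, with $\Phi$ the standard normal distribution function,*
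$$\sup_{\mathbb P\in\mathcal P}\ \sup_{t\in\mathbb R}\big|\mathbb P(T_n\le t)-\Phi(t)\big|\to0.$$

If $\Theta_n$ contains all non-crossing paths, then $a_n=0$ under $H_0$. The instruments may be strong, weak or irrelevant, and the identified set need not be convex or connected. For a fixed identified null distribution, the proof of Theorem 2.2 shows that $\Gamma$ affects $T_n$ only by $o_p(1)$.

### 2.4 Limiting behavior under fixed and local alternatives

Without a condition on $a_n$, one formula covers the null and all alternatives in $\mathcal P$.

**Theorem 2.4.** *Under Assumption 3, for every $t\in\mathbb R$,*
$$\sup_{\mathbb P\in\mathcal P}\bigg|\mathbb P(T_n>t)-\Phi\Big(\frac{na_n}{\sigma_\mu\sqrt m}-t\Big)\bigg|\to0.$$

The conditions can be verified from smoothness alone.

**Corollary 2.5.** *Let $\mathcal B_n=\mathcal B$ be a closed subset of a Hölder ball of order $\alpha>d_z$ on $[0,1]^{d_z}$, and let $\Theta_n$ contain all non-crossing paths. Let $\mathcal P$ consist of the distributions for which*

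- *Assumption 2(ii) holds,*
- *$W$ has a density on $[0,1]^{d_w}$ between $1/C_0$ and $C_0$, and*
- *$\mathcal T\mathcal B$ lies in a given Hölder ball of order $\beta>d_w/4$.*

*Use nested spaces of piecewise polynomials of degree $\lfloor\beta\rfloor$ on dyadic cubes. Put $s=\max(\alpha/d_z,\beta/d_w)$ and*
$$\delta_n=\max\big(n^{-2\beta/(4\beta+d_w)},\ n^{-s/(2s+1)}\big).$$
*For any $K_n\to\infty$ with $K_n\le\log n$, choose $l\asymp n^2\delta_n^4$, $m\asymp K_n^4l$ and $\lambda_n=K_n^{3/2}\sqrt l$.*

*Then Assumption 3 holds for the jackknife version, and also for the full version if $\beta>d_w/2$. The rejection probability converges to the nominal level uniformly over the null distributions in $\mathcal P$. It converges to one along any sequence in $\mathcal P$ with $\sqrt{a_n}/(K_n\delta_n)\to\infty$.*

Here $\sqrt{a_n}$ is the conditional moment distance from the null. Up to logarithms, $\delta_n$ equals the lower bound (1.3) of Ai, Chen and Wu (2027) with $(p_R,d_R,p_w)=(\alpha,d_z,\beta)$. Their model class differs from ours and their test is adaptive, so we claim only that the exponents agree.

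## 3 Sharpness of the dimension conditions

**Proposition 3.1.** *Let $Y\sim\mathcal U(0,1)$, let $Z$ be uniform on $\mathcal Z=\{-1,1\}$, and let $Y,Z,W$ be independent. Let Assumption 1 hold with $f_1=1$, $m\to\infty$ and $m\log m=o(n)$. In each case below $\mathcal B_n=\mathcal B$, and $H_0$, Assumption 2 and (2.3) hold.*

*(i) Take the full version with Lebesgue measure, $l=m$ and $\lambda_n=0$. Let $\mathcal B$ consist of the constants in $[0,1]$, so that $\varphi$ is identified, and let $\Theta_n$ contain all paths. If $m^{3/2}/n\to\kappa\in(0,\infty)$, then $T_n\overset d\to\mathcal N(-\sqrt5\,\kappa/4,\,1)$.*

*(ii) Take the full version with the same $\mathcal B$, the point mass at $1/4$, $l=1$ and $\lambda_n=m^{1/3}$, so that (2.4) holds. Let $\Theta_n$ consist of the constant $1/4+m^{-1/2}$. If $m/n^{2/3}\to\infty$, then $T_n\overset d\to\mathcal N(1/(2\sigma_\mu),\,1)$.*

*(iii) Let (2.2) hold, and take the point mass at $1/2$, $l=m$ and $\lambda_n=o(\sqrt m)$. Let $\mathcal B$ contain all functions from $\mathcal Z$ to $[0,1]$, and let $\Theta_n$ consist of $\psi_0=1/2$ and $\psi_1(z)=(1+z)/2$. Then $T_n$ converges in distribution to the minimum of two independent standard normal variables.*

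By (i), $m=o(n^{2/3})$ cannot be weakened to $m=O(n^{2/3})$ in Theorem 2.2. By (ii), the exponent $2/3$ cannot be raised in Theorem 2.3. Part (iii) shows that uniqueness cannot simply be omitted from Theorem 2.2, nor $l=o(m)$ from Theorem 2.3. In that example a nominal 5% test rejects with limiting probability 0.25%.

## 4 Conclusion

The normal limit of Breunig's statistic does not depend on the degree of ill-posedness or on a linearization of the operator. With non-crossing estimates and a randomly centred penalty, it does not depend on identification either, and the power is an explicit function of the distance from the null.

Two limitations remain. The tuning parameters depend on smoothness bounds, and the theory presumes a near-global minimizer of a nonconvex criterion. Whether an exact limit can be combined with adaptation is left open.

## A Appendix

### A.1 Proofs of Sections 2 and 3

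Constants $C$ depend only on $\mathcal B$ and the constants in the assumptions. Suprema and estimators are taken to be measurable. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{sg}$ for the sub-Gaussian norm. The symbol $\mathbb E_W$ denotes expectation given $W_1,\dots,W_n$ and $\Gamma$. By Gram–Schmidt we may assume $G=I$, and $\hat G$ denotes its sample analogue.

For a function $g$, put $\mathbf g=(g(W_i))_{i\le n}$ and $|g|_n=\sqrt n\|g\|_W$. For $\psi\in\mathcal B$ and $u\in\mathbb R^n$, define
$$\xi_i(\psi)=\mathbb 1\{Y_i\le\psi(Z_i)\}-\mathcal T\psi(W_i),\qquad X(u)=\sup_{\psi\in\mathcal B}|u^\top\xi(\psi)|,\qquad U_r(\psi)=\xi(\psi)^\top P_r^\circ\xi(\psi).$$
For paths, define $\bar Q_r(\phi)=\mathbb E_WQ_r(\phi)$ and
$$\mathbb U_r(\phi)=\int U_r(\phi_q)\,d\mu,\qquad D(\phi)=\int|\mathcal T\phi_q-q|_n^2\,d\mu,\qquad\rho(\phi,\phi')=\int\|\phi_q-\phi_q'\|_\infty\,d\mu.$$

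The lemmas of Section A.2 hold along arbitrary sequences of distributions. If $nb_n+d_n=o(\sqrt m)$, Lemma A.3 gives
$$Q_r(\phi)=\mathbb U_r(\phi)+D(\phi)+o_p(1)\big(\sqrt m+D(\phi)\big)\tag{A.1}$$
for $r\in\{l,m\}$, uniformly over $\phi\in\Theta_n$.

**Proof of Proposition 2.1.** Let $x=k_n\log n$ in (i) and $x=n^{1/(2s+1)}$ in (ii). For $\epsilon\le1$, $\log N(\epsilon,\mathcal G_n)$ is at most $(k_n+1)\log(C/\epsilon)$ in (i) and $C\epsilon^{-1/s}$ in (ii). In both cases
$$\int_0^{\sqrt x}\sqrt{\log N(\epsilon/\sqrt n,\mathcal G_n)}\,d\epsilon\le Cx.$$
In particular, $\mathcal G_n$ has a $\sqrt{x/n}$-net with at most $e^{Cx}$ points. Split each $g$ into its net point $g'$ and $g-g'$.

Given the instruments, both sums in the definition of $d_n$ are Gaussian processes. Their increments have standard deviation at most $(1+\|\hat G\|^{1/2})\sqrt n$ times the supremum distance. By Dudley's inequality and Lemma A.2(i), the parts $g-g'$ contribute at most $Cx/m^{1/4}\le C\sqrt x$ to the expectation.

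Since $|g'|_n\le|g|_n+m^{1/4}$, it remains to bound the maximum of the two ratios over the net. The ratio with $F_lg'$ is conditionally Gaussian with variance at most $\|\hat G\|$, which gives $C\sqrt x$. Because $|g'|\le1$, the other ratio satisfies Bernstein's moment condition with variance at most one and scale $Cm^{-1/4}$. This gives $C(\sqrt x+x/m^{1/4})$. Hence $d_n\le Cx$.

For (iii), let $n_j=2^jn$ and $l(j)=l_{n_j}$. Every $g\in\mathcal G_n\subset\mathcal G_{n_j}$ satisfies
$$g=F_lg+\sum_{j\ge0}(F_{l(j+1)}-F_{l(j)})g,$$
and the $j$th summand has squared norm at most $b_{n_j}$. As $\sum_jb_{n_j}<\infty$, the series converges almost surely at each $W_i$, simultaneously for a countable subset of $\mathcal G_n$ that is dense in the supremum norm. On a linear space of dimension $k$, the Cauchy–Schwarz inequality gives $\mathbb E\sup_{|f|_n\le1}|\sum_i\zeta_if(W_i)|\le\sqrt k$. Therefore
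$$\sqrt{d_n-1}\le2\sqrt l+m^{-1/4}\sum_{j\ge0}\big(l(j+1)\,2^{-j}n_jb_{n_j}\big)^{1/2}=o(m^{1/4})\sum_{j\ge0}2^{-j(1-\vartheta)/2}.\qquad\square$$

**Proof of Theorem 2.2.** We first show that $D(\phi)/n\to0$ implies $\rho(\phi,\varphi)\to0$. Put
$$\iota_\epsilon(q)=\inf\{\|\mathcal T\psi-q\|_W^2:\psi\in\mathcal B,\ \|\psi-\varphi_q\|_\infty>\epsilon\}.$$
By compactness, continuity of $\mathcal T$ and uniqueness, $\iota_\epsilon>0$ almost everywhere. For every $t>0$,
$$\rho(\phi,\varphi)\le\epsilon+C\mu(\iota_\epsilon\le t)+CD(\phi)/(nt),$$
which proves the claim.

Choose $\phi^n\in\Theta_n$ with $D(\phi^n)\le na_n+1$. Since $\|\phi-\Gamma\|_H$ is bounded, $Q_l(\hat\varphi)\le Q_l(\phi^n)+o(\sqrt m)$. By (A.1),
$$(1+o_p(1))D(\hat\varphi)\le\mathbb U_l(\phi^n)-\mathbb U_l(\hat\varphi)+o_p(\sqrt m).\tag{A.2}$$
Lemma A.1(ii) gives $D(\hat\varphi)=O_p(\sqrt m)=o_p(n)$. Hence $\hat\varphi$ and $\phi^n$ both converge to $\varphi$ in $\rho$, in probability. Lemma A.1(iv) now shows that the right side of (A.2) is $o_p(\sqrt m)$, so $D(\hat\varphi)=o_p(\sqrt m)$.

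Using (A.1) and Lemma A.1(iv) with $r=m$, we obtain $Q_m(\hat\varphi)=\mathbb U_m(\varphi)+o_p(\sqrt m)$. Lemma A.4(ii) completes the proof. $\square$

**Proof of Theorems 2.3 and 2.4.** By a subsequence argument, it suffices to consider a sequence in $\mathcal P$ along which $na_n/(\sigma_\mu\sqrt m)\to\theta\in[0,\infty]$. We show that $T_n\overset d\to\mathcal N(\theta,1)$ if $\theta<\infty$, and that $T_n\to\infty$ in probability otherwise. Uniformity in $t$ in Theorem 2.3 then follows from Pólya's theorem. Note that (2.4) implies $d_n=o(\sqrt m)$, $l=o(m)$ and $\lambda_n\to\infty$.

Let $\varphi^*\in\Theta_n$ minimize
$$\bar Q_l(\phi)+\lambda_n\|\phi-\Gamma\|_H^2\tag{A.3}$$
up to an error of at most one. This objective is $\rho$-continuous and $\Theta_n$ is separable. We may therefore choose $\varphi^*$ as a measurable function of the instruments and $\Gamma$ alone.

By Lemma A.1(ii), $\sup|\mathbb U_l|=O_p(\sqrt l)=o_p(\sqrt m)$. By (A.1) and Lemma A.3, both (2.1) and (A.3) thus equal $D(\phi)+o_p(1)(\sqrt m+D(\phi))$, uniformly on $\Theta_n$. Since $\inf_{\Theta_n}D=na_n$, both $D(\hat\varphi)$ and $D(\varphi^*)$ equal $na_n+o_p(\sqrt m+na_n)$. Consequently
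$$Q_m(\hat\varphi)=\mathbb U_m(\hat\varphi)+na_n+o_p(\sqrt m+na_n).\tag{A.4}$$
If $\theta=\infty$, the claim follows because $\sup|\mathbb U_m|=O_p(\sqrt m)$.

Let $\theta<\infty$, so that $D(\hat\varphi)$ and $D(\varphi^*)$ are $O_p(\sqrt m)$. At both paths, Lemma A.3 and (2.4) give
$$Q_l-\bar Q_l=O_p\big(\sqrt l+\sqrt{d_n}\,m^{1/4}\big)=o_p(\lambda_n).$$
For each $\epsilon>0$, with probability tending to one, both paths therefore minimize $\bar Q_l/\lambda_n+\|\cdot-\Gamma\|_H^2$ up to $\epsilon$. The function $\bar Q_l$ depends only on the instruments, which are independent of $\Gamma$. Lemma A.5, applied given the instruments, yields $\rho(\hat\varphi,\varphi^*)=o_p(1)$.

Lemma A.1(iv) now gives $\mathbb U_m(\hat\varphi)=\mathbb U_m(\varphi^*)+o_p(\sqrt m)$. By Lemma A.2(ii) and $D(\varphi^*)=O_p(\sqrt m)$, the path $\varphi^*$ satisfies the hypothesis of Lemma A.4(ii). The claim follows from (A.4). $\square$

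**Proof of Corollary 2.5.** Piecewise polynomials satisfy Assumption 1, and Taylor's theorem gives $b_n\le Cl^{-2\beta/d_w}\le C\delta_n^2$. Proposition 2.1(ii) gives $d_n\le Cn^{1/(2s+1)}\le Cn\delta_n^2$. Thus $nb_n+d_n\le C\sqrt l$ and $l+d_n\sqrt m\le CK_n^2l$, which proves (2.4).

Moreover, $l$ is of the order of $n$ to the power $\max\{2d_w/(4\beta+d_w),\,2/(2s+1)\}$. As $s>1$, this exponent is below $1$ if $\beta>d_w/4$ and below $2/3$ if $\beta>d_w/2$. This proves (2.2). Finally $\sqrt m/n\asymp K_n^2\delta_n^2$, and Theorem 2.4 applies. $\square$

**Proof of Proposition 3.1.** The path $\varphi_q=q$ satisfies $H_0$. The class $\mathcal G_n$ consists of constants, so $b_n=0$ and $d_n\le5$. Further, $a_n=0$ in (i) and (iii), and $na_n=n/m=o(\sqrt m)$ in (ii).

In (i) and (ii), put $x_q=\phi_q-q$. Apply the identities (A.7) and (A.8) below with $\mathbf g=x_q\mathbf 1$. By Lemmas A.1(i) and A.2(i), $X(P_m^\circ\mathbf 1)=O_p(\sqrt n)$ and $X(h)=o_p(\sqrt m)$, where $h$ is the diagonal of $P_m$. Hence, uniformly over paths,
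$$Q_m(\phi)=\mathbb U_m(\phi)+\int\{nx_q^2+(1-2q)mx_q\}\,d\mu+o_p(1)\big(\sqrt m+D(\phi)\big).$$
In (ii) the integral equals $\sqrt m/2+o(\sqrt m)$, and Lemmas A.1(iv) and A.4(ii) give the result.

In (i) the integral equals $D^*(\phi)-m^2/(12n)$, where
$$D^*(\phi)=n\int_0^1\Big(x_q+\frac{(1-2q)m}{2n}\Big)^2dq.$$
We have $D\le2D^*+O(\sqrt m)$. The constraint $\phi_q\in[0,1]$ binds only within $m/(2n)$ of the endpoints, so $\inf D^*=O(m^3/n^2)=O(1)$. The proof of Theorem 2.2, with $D^*$ in place of $D$, gives
$$Q_m(\hat\varphi)=\mathbb U_m(\varphi)-m^2/(12n)+o_p(\sqrt m).$$
Multiplying by $3\sqrt{5/m}$ proves (i).

In (iii), (A.1) gives $Q_m(\hat\varphi)=\min\{U_m(\psi_0),U_m(\psi_1)\}+o_p(\sqrt m)$. The two indicators are almost surely $\mathbb 1\{Y\le1/2\}$ and $\mathbb 1\{Z=1\}$, which are independent. So $y_0U_m(\psi_0)+y_1U_m(\psi_1)$ has conditional variance $(y_0^2+y_1^2)\sigma_\mu^2m(1+o_p(1))$. Lemma A.4(i) and the Cramér–Wold device finish the proof. $\square$

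### A.2 Technical assertions

Throughout this section Assumptions 1 and 2 hold, $m\to\infty$, $m\log m=o(n)$ and $r\in\{l,m\}$. Besides textbook inequalities, we use three published results.

- **Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). For independent $O_i$, an independent copy $(\tilde O_i)$ and Banach space valued kernels $k_{ij}$, we have $\mathbb E\|\sum_{i\ne j}k_{ij}(O_i,O_j)\|\le C\,\mathbb E\|\sum_{i\ne j}k_{ij}(O_i,\tilde O_j)\|$.
- **Sub-Gaussian comparison** (generic chaining and the majorizing measure theorem; Talagrand, 2014, Chapter 2). Let $0\in S\subset\mathbb R^n$, $X_0=0$ and $\|X_u-X_{u'}\|_{sg}\le\|u-u'\|$ on $S$. Then $\mathbb E\sup_S|X_u|\le C\,\mathbb E\sup_S|\zeta^\top u|$.
- **Quadratic forms** (de Jong, 1987, Proposition 3.2). Let $k_{ij}=k_{ji}$ be a function of the independent variables $O_i,O_j$, with conditional mean zero given either one. Let $\sigma_n^2$ be the variance of $\sum_{i<j}k_{ij}$. Suppose that the sums of $\mathbb Ek_{ij}^4$, of $\mathbb Ek_{ij}^2k_{ij'}^2$ and of $\mathbb Ek_{ij}k_{ji'}k_{i'j'}k_{j'i}$ over distinct indices are $o(\sigma_n^4)$. Then $\sigma_n^{-1}\sum_{i<j}k_{ij}\overset d\to\mathcal N(0,1)$.

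**Lemma A.1.** *Let $c=(1-\gamma)/4$.*

*(i) Given the instruments, $\|X(u)\|_{sg}\le C\|u\|$ for all $u\in\mathbb R^n$.*

*(ii) $\mathbb E_W\sup_{\psi\in\mathcal B}|U_r(\psi)|\le C\sqrt r$.*

*(iii) For integers $t\ge0$ with $2^{t(1+\gamma)}\le m$,*
$$\mathbb E_W\sup_{\|\psi-\psi'\|_\infty\le2^{-t}}|U_r(\psi)-U_r(\psi')|\le C\sqrt m\,2^{-ct}.$$

*(iv) If random paths satisfy $\rho(\phi,\phi')=o_p(1)$, then $\mathbb U_r(\phi)-\mathbb U_r(\phi')=o_p(\sqrt m)$.*

**Proof.** We condition on the instruments. Steps 1 and 2 use only the independence of the pairs $(Y_i,Z_i)$, the density bound and the entropy bound.

*Step 1: a chain whose depth depends on the observation.* For $s\ge0$, let $\pi_s\psi$ be a point closest to $\psi$ in a minimal $2^{-s}$-net of $\mathcal B$. The tuple $(\pi_0\psi,\dots,\pi_s\psi)$ takes at most $\exp(C2^{s\gamma})$ values.

Let $p_i>0$ satisfy $\sum_ip_i\le1$. (In Steps 2 and 3, indices with $p_i=0$ contribute nothing and are dropped.) Let $s_i$ be the largest integer $s\ge0$ with $p_i\le2^{-s(1+\gamma)}$. Define
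$$\xi_i^s(\psi)=\xi_i(\pi_{\min(s,s_i)}\psi),\qquad\xi^{-1}=0,\qquad\Delta^s=\xi^s-\xi^{s-1},\qquad R=\xi-\xi^\infty.$$

Let $\bar w_i\ge0$ be random variables with $\|\bar w_i\|_{sg}\le C\sqrt{p_i}$. Let $\mathcal V_s$ be a random set of at most $\exp(C2^{s\gamma})$ vectors $w$ with $|w_i|\le\bar w_i$. Suppose these objects are jointly independent of the sample. We claim that
$$\mathbb E\max_{w\in\mathcal V_s}\sup_\psi|w^\top\Delta^s(\psi)|+\mathbb E\sup_\psi\sum_{i:s_i=s}\bar w_i|R_i(\psi)|\le C2^{-cs}.\tag{A.5}$$

Put $M_s=\max\{\bar w_i:s_i\ge s\}$ and $k=(1+\gamma)/c>2$. Then $\mathbb E\|\bar w\|\le C$ and
$$\mathbb EM_s\le C\Big(\sum_{i:s_i\ge s}p_i^{k/2}\Big)^{1/k}\le C2^{-s(1+\gamma)(1/2-1/k)}=C2^{-s(\gamma+c)}.$$
The variables $\Delta_i^s(\psi)$ are independent, centred and bounded by two. They have variance at most $C2^{-s}$ and vanish unless $s_i\ge s$. Bernstein's inequality for a maximum of $\exp(C2^{s\gamma})$ sums bounds the first term of (A.5) by
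$$C\big(2^{-s(1-\gamma)/2}\,\mathbb E\|\bar w\|+2^{s\gamma}\,\mathbb EM_s\big)\le C2^{-cs}.$$

If $s_i=s$, then $|R_i(\psi)|\le I_i+\mathbb EI_i$, where $I_i=\mathbb 1\{|Y_i-\pi_s\psi(Z_i)|\le2^{-s}\}$ and $\mathbb EI_i\le C2^{-s}$. The centred sums $\sum_{i:s_i=s}\bar w_i(I_i-\mathbb EI_i)$ obey the bound just proved. Since $p_i>2^{-(s+1)(1+\gamma)}$ for these indices, the remaining part has expectation at most
$$C2^{-s}\sum_{i:s_i=s}\sqrt{p_i}\le C2^{-s(1-\gamma)/2}.$$
This proves (A.5).

*Step 2: proof of (i).* Let $\|u\|=1$, and take $p_i=u_i^2$, $\bar w_i=|u_i|$ and $\mathcal V_s=\{u\}$. Since $\xi=\sum_s\Delta^s+R$, summing (A.5) over $s$ gives $\mathbb EX(u)\le C$. Changing observation $i$ changes $X(u)$ by at most $|u_i|$, so the bounded differences inequality proves (i).

*Step 3: proof of (ii) and (iii).* Let $r'=r$ for (ii) and $r'=m$ for (iii). Put $A=P_r^\circ/\sqrt{r'}$ and $p_i=(P_r)_{ii}/r'$. Then $\sum_jA_{ij}^2\le p_i\le1/r'$ and $\sum_ip_i\le1$. By decoupling, we may replace $\xi^\top A\xi$ by $\xi^\top A\tilde\xi$ in both suprema. Here a tilde refers to an independent copy of the sample with the same instruments.

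Consider the functions $(z,j)\mapsto\pi_{\min(s,s_j)}\psi(z)$, indexed by $s\ge0$ and $\psi\in\mathcal B$. Those with $s\le t$ number at most $\exp(C2^{t\gamma})$ and form a $2^{1-t}$-net of this class. Step 2 therefore applies to the class, with $(Z_j,j)$ as regressor. It follows that
$$\bar w_i=\sup_{s,\psi}|(A\tilde\xi^s(\psi))_i|+\sup_\psi|(A\tilde\xi(\psi))_i|$$
has sub-Gaussian norm at most $C\sqrt{p_i}$. Hence (A.5) holds for these $\bar w_i$, with $\mathcal V_s$ consisting of all vectors $A\tilde\xi^s(\psi)$ and $A\tilde\xi^{s-1}(\psi)$. It also holds with the two samples interchanged.

For $t\ge-1$ and every $\psi$,
$$\xi^\top A\tilde\xi-(\xi^t)^\top A\tilde\xi^t=\sum_{s>t}\big\{(\Delta^s)^\top A\tilde\xi^s+(\xi^{s-1})^\top A\tilde\Delta^s\big\}+R^\top A\tilde\xi+(\xi^\infty)^\top A\tilde R.\tag{A.6}$$
Every term on the right is controlled by (A.5). Taking $t=-1$ proves (ii).

In (iii), $p_i\le1/m$ forces $s_i\ge t$ for all $i$. The expected supremum of the absolute value of (A.6) is thus at most $C2^{-ct}$. It remains to compare the values of $(\xi^t)^\top A\tilde\xi^t$ at $\psi$ and $\psi'$. Their difference is
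$$\{\xi^t(\psi)-\xi^t(\psi')\}^\top A\tilde\xi^t(\psi)+\xi^t(\psi')^\top A\{\tilde\xi^t(\psi)-\tilde\xi^t(\psi')\}.$$
Since $\|\pi_t\psi-\pi_t\psi'\|_\infty\le3\cdot2^{-t}$, the vectors in braces have all the properties of $\Delta^t$ used in Step 1. This gives another $C2^{-ct}$ and proves (iii).

*Step 4: proof of (iv).* The set of $q$ with $\|\phi_q-\phi'_q\|_\infty>2^{-t}$ has $\mu$-measure at most $2^t\rho(\phi,\phi')$. So $|\mathbb U_r(\phi)-\mathbb U_r(\phi')|$ is at most the supremum in (iii) plus $2^{t+1}\rho(\phi,\phi')\sup|U_r|$. Let $n\to\infty$ and then $t\to\infty$. $\square$

**Lemma A.2.** *(i) We have $\|\hat G-I\|=o_p(1)$, $\mathbb E\|\hat G\|=O(1)$ and $\max_i(P_r)_{ii}=O_p(m/n)$. Moreover, $P_r$ has rank $r$ with probability tending to one.*

*(ii) If $nb_n+d_n=o(\sqrt m)$, then $\|\mathbf g\|^2$ and $\|P_r\mathbf g\|^2$ both equal $|g|_n^2+o_p(1)(\sqrt m+|g|_n^2)$, uniformly over $g\in\mathcal G_n$.*

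**Proof.** (i) The matrix $\hat G$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $C_0m/n$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|\hat G-I\|>x)\le2m\exp\{-n\min(x,x^2)/(3C_0m)\}.$$
This proves the claims on $\hat G$ and on the rank. Also $(P_l)_{ii}\le(P_m)_{ii}\le\|\hat G^{-1}\|C_0m/n$.

(ii) Let $f=F_lg$, and let $\bar f$ be $f$ clipped to $[-1,1]$. For $t\ge m^{1/4}$, the expected suprema of $|\zeta^\top\mathbf g|$ and $|\zeta^\top\mathbf f|$ over $|g|_n\le t$ are at most $2t\sqrt{d_n}$. Up to a constant, the same bound holds with random signs in place of $\zeta$.

Let $\chi$ be one of $g^2$, $(g-\bar f)^2$ and $(f-\bar f)^2-f^2$. Clipping is 1-Lipschitz, squaring is 4-Lipschitz on $[-2,2]$, and the third expression is a 2-Lipschitz function of $f$. All three maps vanish at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
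$$\mathbb E\sup_{|g|_n\le t}\Big|\sum_i\chi(W_i)-n\mathbb E\chi(W)\Big|\le Ct\sqrt{d_n}.$$
Summing over the shells defined by $t=2^jm^{1/4}$, $j\ge0$, yields
$$\mathbb E\sup_{g\in\mathcal G_n}\frac{|\sum_i\chi(W_i)-n\mathbb E\chi(W)|}{\sqrt m+|g|_n^2}\le\frac{C\sqrt{d_n}}{m^{1/4}}\to0.$$
The case $\chi=g^2$ is the claim for $\|\mathbf g\|^2$.

By (i), $\|\mathbf f\|^2=|f|_n^2+o_p(1)|g|_n^2$ uniformly. So the supremum in the last display is also $o_p(1)$ for $\chi_0=(g-\bar f)^2+(f-\bar f)^2$. As $|g|\le1$, the value $\bar f$ lies between $g$ and $f$, and hence $\chi_0\le(g-f)^2\le2\chi_0$. Therefore
$$0\le\|\mathbf g\|^2-\|P_r\mathbf g\|^2\le\|\mathbf g-\mathbf f\|^2\le2nb_n+o_p(1)(\sqrt m+|g|_n^2).\qquad\square$$

**Lemma A.3.** *Let (2.2) hold and let $nb_n+d_n=o(\sqrt m)$. Then, uniformly over $\phi\in\Theta_n$,*
$$\bar Q_r(\phi)=D(\phi)+o_p(1)\big(\sqrt m+D(\phi)\big),$$
$$Q_r(\phi)-\bar Q_r(\phi)=\mathbb U_r(\phi)+O_p(\sqrt{d_n})\big(m^{1/4}+D(\phi)^{1/2}\big)+o_p(\sqrt r).$$

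**Proof.** Let $h$ be the diagonal of $P_r$. Write $e=e_q(\phi)=\xi+\mathbf g$, with $\xi=\xi(\phi_q)$ and $g=\mathcal T\phi_q-q$. Then
$$e^\top P_r^\circ e=U_r(\phi_q)+2\xi^\top P_r^\circ\mathbf g+\|P_r\mathbf g\|^2-\sum_ih_ig(W_i)^2.\tag{A.7}$$
We have $e_i^2=q(1-q)+(1-2q)e_i$. When $P_r$ has rank $r$, the full version therefore contains the additional term
$$\sum_ih_ie_i^2-rq(1-q)=(1-2q)(h^\top\xi+h^\top\mathbf g).\tag{A.8}$$
In both identities, the terms involving $\xi$ have conditional mean zero.

By Lemma A.2, the last two terms of (A.7) sum to $|g|_n^2+o_p(1)(\sqrt m+|g|_n^2)$. The same lemma gives $\|h\|^2\le r\max_ih_i=O_p(rm/n)$. In the full version this is $o_p(\sqrt m)$, so
$$|h^\top\mathbf g|\le\|h\|\,\|\mathbf g\|=o_p(1)(\sqrt m+|g|_n^2).$$
This is the only use of $m=o(n^{2/3})$. Integrating over $q$ proves the first claim.

By Lemma A.1(i), $|h^\top\xi|\le X(h)=O_p(\|h\|)=o_p(\sqrt r)$. Since $X$ is a seminorm and $\|P_r^\circ\|\le1$, the same lemma shows that $u\mapsto X(P_r^\circ u)$ has sub-Gaussian increments. Apply the comparison theorem, given the instruments, to the origin and the vectors $\mathbf g/(|g|_n+m^{1/4})$. This gives
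$$\mathbb E\sup_{g\in\mathcal G_n}\frac{X(P_r^\circ\mathbf g)}{|g|_n+m^{1/4}}\le C\sqrt{d_n}.$$
Integration over $q$ and Jensen's inequality prove the second claim. $\square$

**Lemma A.4.** *Let the signed measure $\pi$ on $\mathcal B$ and the path $\phi$ depend only on $n$, the instruments and $\Gamma$.*

*(i) Suppose that $\pi$ has total variation at most $C$ and that the conditional variance of $m^{-1/2}\int U_m\,d\pi$ converges in probability to a constant $\sigma^2>0$. Then $m^{-1/2}\int U_m\,d\pi\overset d\to\mathcal N(0,\sigma^2)$.*

*(ii) Suppose that $\phi$ is non-crossing and that $g_q=\mathcal T\phi_q-q$ satisfies $\int\|\mathbf g_q\|^2d\mu=o_p(m)$. Then $m^{-1/2}\mathbb U_m(\phi)\overset d\to\mathcal N(0,\sigma_\mu^2)$.*

**Proof.** Write $P=P_m$, let $h$ be its diagonal, and put $c_i(\psi,\psi')=\mathbb E_W\xi_i(\psi)\xi_i(\psi')$.

(i) We apply de Jong's theorem conditionally, with $k_{ij}=2P_{ij}\int\xi_i\xi_j\,d\pi$. Since $|k_{ij}|\le C|P_{ij}|$, the first two sums are at most $C\sum_i(\sum_jP_{ij}^2)^2\le Cm$.

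For the third sum, fix the four integration variables in $\mathcal B$. For distinct indices the expectation factorizes into four covariances $c_i,c_j,c_{i'},c_{j'}$. Summing this product over all indices gives $\operatorname{tr}(C_1P^\circ C_2P^\circ C_3P^\circ C_4P^\circ)$, with diagonal matrices $C_1,\dots,C_4$ of norm at most one. The absolute value of this trace is at most $\sum_{i\ne j}P_{ij}^2\le m$. The added terms, those with $i=i'$ or $j=j'$, total at most $2m$ in absolute value.

All three sums are thus $O(m)=o(m^2)$. The conditional limit holds along subsequences on which the variance converges almost surely, and this implies the claim.

(ii) Take for $\pi$ the image of $\mu$ under $q\mapsto\phi_q$. The conditional variance of $\mathbb U_m(\phi)$ is
$$2\sum_{i\ne j}P_{ij}^2\iint c_i(\phi_q,\phi_{q'})\,c_j(\phi_q,\phi_{q'})\,d\mu(q)\,d\mu(q').$$
Because $\phi$ is non-crossing, $c_i(\phi_q,\phi_{q'})$ is the value of $\min(x,y)-xy$ at $x=q+g_q(W_i)$ and $y=q'+g_{q'}(W_i)$. This function is bounded and Lipschitz on $[0,1]^2$. On the event that $P$ has rank $m$, the variance therefore equals
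$$\sigma_\mu^2(m-\|h\|^2)+O\Big(\|h\|\int\|\mathbf g_q\|\,d\mu\Big)=\sigma_\mu^2m+o_p(m).$$
Now apply (i). $\square$

**Lemma A.5.** *There is a function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, that has the following property. Let $\Theta$ be any nonempty set of non-crossing paths, and let $L:\Theta\to\mathbb R$ be any bounded nonrandom function. Then the set of paths that minimize $L+\|\cdot-\Gamma\|_H^2$ over $\Theta$ up to $\epsilon$ has expected $\rho$-diameter at most $\omega(\epsilon)$.*

**Proof.** Let $M=\sup_{\mathcal B}\|\psi\|_\infty$. The function
$$\Psi(x)=\inf_{\phi\in\Theta}\{L(\phi)+\|\phi\|_H^2-2\langle\phi,x\rangle\}$$
is $2M$-Lipschitz on $H$. An $\epsilon$-minimizer $\phi$ satisfies $\Psi(\Gamma\pm tv_j)\le\Psi(\Gamma)+\epsilon\mp2t\langle\phi,v_j\rangle$ for $t>0$. For any two $\epsilon$-minimizers, it follows that
$$2t\,|\langle\phi-\phi',v_j\rangle|\le2\epsilon+2\Psi(\Gamma)-\Psi(\Gamma+tv_j)-\Psi(\Gamma-tv_j).$$

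Fix all coordinates of $\Gamma$ except the $j$th, $y$, which is uniform on $[-1/j,1/j]$. The second difference above equals $J(y)-J(y+t)$, where $J(y)=\Psi(\Gamma)-\Psi(\Gamma-tv_j)$ and $|J|\le2Mt$. Its integral over $y$ reduces to two integrals of $J$ over intervals of length $t$, so its mean is at most $2jMt^2$. Choosing $t=\sqrt\epsilon$ gives
$$\mathbb E\sup_{\phi,\phi'}|\langle\phi-\phi',v_j\rangle|\le(1+jM)\sqrt\epsilon,\tag{A.9}$$
where the supremum is over $\epsilon$-minimizers.

The set of all non-crossing paths is totally bounded in $H$. Indeed, for Lebesgue measure, monotonicity puts each such path within squared distance $4M^2/k$ of a path with $k$ steps of equal length, and $\mathcal B^k$ is compact. A general $\mu$ reduces to this case by composition with its quantile function. Hence $\sum_{j>k}\langle\phi,v_j\rangle^2\to0$ as $k\to\infty$, uniformly over non-crossing paths. Together with (A.9), this shows that the expected $H$-diameter tends to zero with $\epsilon$, uniformly in $\Theta$ and $L$.

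Finally, $\mathcal B-\mathcal B$ is compact in $C(\mathcal Z)$ and $\nu$ has full support. For every $\delta>0$ there is thus a constant $C_\delta$ with $\|\psi-\psi'\|_\infty\le\delta+C_\delta\|\psi-\psi'\|_{L^2(\nu)}$ on $\mathcal B$. Integrating over $q$ gives $\rho(\phi,\phi')\le\delta+C_\delta\|\phi-\phi'\|_H$, which completes the proof. $\square$
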